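\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\M{\mathcal{M}}
\def\Mall{\mathcal{M}_{all}}
\def\T{\mathcal{T}}
\def\Tb{\overline{\mathcal{T}}}
\def\Rc{\mathcal{R}}
\def\Sc{\mathcal{S}}
\def\Hc{\mathcal{H}}
\def\F{\mathcal{F}}
\def\GG{\mathbf{G}}
\def\eps{\varepsilon}

\title{Neuronal networks and the synchrony patterns\\ selected by one common input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which patterns of synchrony can be selected when all the neurons of a network receive the same periodic current? We answer this for identical FitzHugh--Nagumo neurons coupled diffusively on any connected undirected graph, below an explicit coupling threshold and with no bound on the amplitude or period of the input. We define an algebraic relation between patterns, called \emph{echo}. A nonempty set of balanced patterns is the set of patterns of finitely many stable periodic solutions attracting almost every initial condition, for some input, if and only if it contains the echoes of its members.
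\end{abstract}

\section{Introduction}

A small neural circuit can serve in many computations if its input can change the way its neurons synchronize. Gérard and Slotine \cite{GS} turned this idea into a control method. A symmetric network with enough contraction passes the symmetries it shares with its input on to its output, so one chooses a pattern by giving each intended group its own signal. The method builds on \cite{PS} and was developed in \cite{RS}; see also \cite{ADDL}. It requires the pattern to be already drawn in the input. Yet one motivation of \cite{GS} is that cortical units receive very few input lines.

We ask what remains possible with a single line, shared by all the neurons. The input then has every symmetry of the network, and can describe a pattern only through its time course. We use the FitzHugh--Nagumo neurons and diffusive coupling of \cite{GS}, and allow any smooth periodic current. The coupling is assumed to satisfy an explicit bound (H), which holds for the $5\times5$ grid with the parameters of that paper.

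Under (H), timing can replace wiring, with one exception. Some patterns have \emph{echoes}: other patterns, not necessarily related to them by a symmetry, which every common input stabilizes along with them. Theorem \ref{thm:main} says that this is the only obstruction. Any nonempty set of balanced patterns closed under echoes can be made the exact list of attracting patterns, for almost every initial condition. If a small probability of failure is accepted, the obstruction disappears, and a spatio-temporal symmetry can be prescribed as well (Theorem \ref{thm:wave}). Both results rest on Theorem \ref{thm:univ}, also under (H): one common current can make the network approximate any message passing computation on its graph with small enough output.

The closest earlier work forms clusters with a common input in phase models of oscillators \cite{SL,MM,MoM}. Other methods use global feedback \cite{KRKH}, design the coupling function \cite{OMA}, or modulate individual connections \cite{QNBP}. We treat the full neuron model on an arbitrary graph, with fixed coupling and no feedback, and the condition obtained is both necessary and sufficient. The matrix algebra that defines echoes was used by Zhang and Motter \cite{ZM} to decouple stability equations. Steering many states with one control is the subject of ensemble control \cite{LK,AS}, and Li, Lin and Shen \cite{LLS} proved approximation theorems for equivariant flows with rich families of controlled fields. Here the only control is one scalar current, and the drift is dissipative. To our knowledge Theorems \ref{thm:univ}--\ref{thm:wave} are new.

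Section \ref{sec:contr} recalls what contraction gives. Section \ref{sec:sym} introduces echoes, Section \ref{sec:prog} describes the maps an input can produce, and Section \ref{sec:control} applies them to control. The longer proofs are in the appendix.

\section{Contraction}\label{sec:contr}

\subsection{Basic results}

Let $L$ be the Laplacian of a connected undirected graph with $N\ge2$ vertices and positive weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Products and scalar functions of vectors are taken entrywise, and $\one=(1,\dots,1)$. The network is
\begin{equation}\label{eq:net}
\dot v=av-v^3-w-Lv+u(t)\one,\qquad \dot w=\beta v-\mu w,\qquad v,w\in\R^N,
\end{equation}
with $a,\beta,\mu>0$. The neuron of \cite{GS}, whose nonlinearity is $v(\alpha-v)(v-1)$, takes this form after a translation, with $a=(\alpha^2-\alpha+1)/3$.

An \emph{input} is a smooth function $u$ together with a period $T$. Its \emph{period map} $P$ sends the state at time $0$ to the state at time $T$, and is a diffeomorphism onto its image. A solution whose period is a multiple of $T$ is called \emph{stable} if its Floquet multipliers lie in the open unit disc.

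\begin{lem}\label{lem:diss}
There is $R_0$, independent of the input, such that any two solutions of \eqref{eq:net} eventually stay within distance $R_0$ of each other.
\end{lem}
\begin{proof}
Let $(\xi,\eta)$ be their difference and $e=\beta|\xi|^2+|\eta|^2$. Since $(x^3-y^3)(x-y)\ge(x-y)^4/4$,
\[
\tfrac12\dot e\le\beta\sum_i\big(a\xi_i^2-\xi_i^4/4\big)-\mu|\eta|^2\le-\mu e+\beta N(a+\mu)^2.\qedhere
\]
\end{proof}

\subsection{Contraction toward $\Mall$}

Let $\Mall$ be the subspace of full synchrony. The following is a case of the results of \cite{PS}.

\begin{lem}\label{lem:sync}
If $\lambda_2>a$, every solution converges exponentially to $\Mall$, whatever the input.
\end{lem}
\begin{proof}
Let $\xi,\eta$ be $v,w$ minus their means. Then $\langle\xi,v^3\rangle\ge0$, so
$\frac12\frac{d}{dt}(\beta|\xi|^2+|\eta|^2)\le\beta(a-\lambda_2)|\xi|^2-\mu|\eta|^2$.
\end{proof}

A common input can therefore select patterns only if the coupling is not too strong. Our hypothesis will be
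\begin{equation}\tag{H}
\lambda_N<a-\mu .
\end{equation}
It says that the linearization at the origin has positive trace in every Laplacian mode.

\section{Symmetries and echoes}\label{sec:sym}

\subsection{Balanced patterns}

Let $\Gamma$ be the group of permutation matrices commuting with $L$. Every period map commutes with $\Gamma$.

A \emph{coloring} $\kappa$ gives each neuron one of $r$ colors, and its \emph{pattern} is the resulting partition of the neurons. Let $E^\kappa_s$ be the diagonal projector on the neurons of color $s$, and let $\M_\kappa\subset\R^N$ be the space of vectors constant on each color. The coloring and its pattern are \emph{balanced} if $L\M_\kappa\subset\M_\kappa$. In that case $\M_\kappa\times\M_\kappa$ is flow-invariant \cite{SGP}. The pattern of a vector is its partition into level sets. The pattern of a solution groups the neurons whose trajectories are identical.

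\subsection{Echoes}

A coloring $\kappa'$ is an \emph{echo} of $\kappa$ if, for every real polynomial $p$ in $r+1$ noncommuting variables,
\[
p(L,E^\kappa_1,\dots,E^\kappa_r)=0\quad\Longrightarrow\quad p(L,E^{\kappa'}_1,\dots,E^{\kappa'}_r)=0 .
\]
Equivalently, $L\mapsto L$ and $E_s^\kappa\mapsto E_s^{\kappa'}$ define a homomorphism between the unital algebras that these matrices generate. This is decided by finite-dimensional linear algebra. The relation is transitive and passes to patterns. Every image of $\kappa$ under $\Gamma$ is an echo, and Section \ref{ex:seven} shows that there can be others.

\begin{lem}\label{lem:quot}
An echo $\kappa'$ of a balanced coloring $\kappa$ is balanced, with the same class sizes $n_s$ and the same quotient matrix $(\ell_{ts})$, defined by $LE_s\one=\sum_t\ell_{ts}E_t\one$.
\end{lem}
\begin{proof}
The graph is connected, so $\Pi=\one\one^T/N$ is a polynomial in $L$. The identities $\Pi E_s\Pi=(n_s/N)\Pi$ and $LE_s\Pi=\sum_t\ell_{ts}E_t\Pi$ therefore pass from $\kappa$ to $\kappa'$.
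\end{proof}

\begin{thm}[Echoes inherit stability]\label{thm:echo}
Suppose that an input gives a stable periodic solution with a balanced pattern. Then for each echo of this pattern, the same input gives a stable periodic solution whose pattern is that echo.
\end{thm}
\begin{proof}
Write the solution as $(v_i,w_i)=(p_{\kappa(i)},q_{\kappa(i)})$. By Lemma \ref{lem:quot}, $(p_{\kappa'(i)},q_{\kappa'(i)})$ is also a solution, and its pattern is that of $\kappa'$. The variational equation of the first solution has the matrix
\[
\begin{pmatrix}\sum_s(a-3p_s^2)E_s^\kappa-L&-I\\ \beta I&-\mu I\end{pmatrix}.
\]
The homomorphism, applied to each block, sends it to the corresponding matrix of the second solution. It therefore sends one monodromy matrix to the other. If the powers of the first tend to zero, so do those of the second.
\end{proof}

\section{The input as a program}\label{sec:prog}

\subsection{Message passing maps}

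Limits of smooth maps are understood as uniform on compact sets with all derivatives, unless $C^1$ is specified. Composition is continuous in this topology.

Let $\T$ be the smallest linear space of maps $\R^N\to\R^N$ that contains $x\mapsto x$ and $x\mapsto\one$, and is closed under entrywise products and under $X\mapsto LX$. We call the members of its closure $\Tb$ \emph{message passing maps}, as in graph neural networks \cite{Mor}. They commute with $\Gamma$ and preserve every balanced subspace. Let $\Rc$ be the set of functions $\langle\one,X\rangle$ with $X\in\Tb$. Since $\Pi$ is a polynomial in $L$, $V\in\Rc$ is equivalent to $V\one\in\Tb$. We use the following facts.

\begin{itemize}
\item $\T$ is graded by degree and closed under composition. The Taylor polynomials at $0$ of a member of $\Tb$ lie in $\T$, because $\T$ has finite dimension in each degree.
\item $\Tb$ is closed under composition and under smooth entrywise functions of several members, by polynomial approximation. By Euler's method it contains the flow maps of its forward complete members.
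\item $\Rc$ contains the products $\langle X,Y\rangle$ for $X,Y\in\Tb$, and is closed under smooth functions of several members. It contains every smooth symmetric function, since it contains the power sums.
\item If $V\in\Rc$, then $\nabla V\in\Tb$. Indeed $(DX)^TY\in\T$ for $X,Y\in\T$, by induction on $X$, using $D(LX)^TY=(DX)^T(LY)$ and $D(X_1X_2)^TY=(DX_1)^T(X_2Y)+(DX_2)^T(X_1Y)$.
\end{itemize}

Away from synchrony, equivariance is the only constraint on these maps. Let $\Omega\subset\R^N$ be the complement of the union of the proper balanced subspaces. It contains every vector with distinct entries.

\begin{lem}\label{lem:free}
$\Gamma$ acts freely on $\Omega$, and $\Omega/\Gamma$ is connected. Every smooth $\Gamma$-equivariant map $\R^N\to\R^N$ with compact support in $\Omega$ belongs to $\Tb$.
\end{lem}
The proof is in Section \ref{app:free}.

\subsection{Universality of one common current}

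\begin{thm}\label{thm:univ}
Assume (H). There is $\rho>0$, depending only on the network, with the following property. Let $F\in\Tb$, and let $K\subset\R^{2N}$ be a compact set on which $|F(w)|<\rho$. Then $(v,w)\mapsto(0,F(w))$ is a limit in $C^1(K)$ of period maps of \eqref{eq:net}.
\end{thm}
The proof occupies Sections \ref{app:frame}--\ref{app:univ}.

\begin{rem}
The class $\Tb$ cannot be enlarged. By Euler's method, both components of $w\mapsto P(0,w)$ belong to $\Tb$ for every input.
\end{rem}

\section{Control}\label{sec:control}

\subsection{Main idea}

We design a descent dynamics in $\Tb$ whose only sinks have the desired patterns, and let the input imitate it. The first step is the following lemma, proved in Section \ref{app:pot}.

\begin{lem}\label{lem:pot}
Let $\F$ be a nonempty set of balanced patterns closed under echoes. There are a field $X\in\Tb$ and a finite set $Z_0$, whose points have exactly the patterns in $\F$, such that:
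\begin{itemize}
\item $X=-\omega^{-1}\nabla U$, where $\omega>0$ and $U$ are smooth and $U\to+\infty$ at infinity;
\item the zeros of $X$ form a compact countable set containing $Z_0$;
\item $DX=-2I$ on $Z_0$, and at every other zero $DX$ has a positive eigenvalue.
\end{itemize}
\end{lem}

\subsection{Selection of spatial patterns}

We say that an input \emph{selects} a set $\F$ of patterns if two conditions hold. First, there are finitely many stable periodic solutions such that the solution from Lebesgue almost every point of $\R^{2N}$ converges to one of them. Second, their patterns are exactly the members of $\F$.

\begin{thm}\label{thm:main}
Assume (H). A set $\F$ of balanced patterns is selected by some input if and only if it is nonempty and closed under echoes. The stable solutions can then be taken with the period of the input.
\end{thm}

In particular, a balanced pattern can be selected up to symmetry exactly when all its echoes are images of it under $\Gamma$.

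\begin{proof}
A stable solution has an open basin, so it must be one of the finitely many solutions in the definition. Necessity then follows from Theorem \ref{thm:echo}.

For sufficiency take $X$ from Lemma \ref{lem:pot}, and let $\mathcal C$ be its set of zeros. The space $\Tb$ is invariant under $X\mapsto\eps X(\cdot/\eps)$. We may thus assume that a sublevel set of $U$ contains $\mathcal C$ in its interior and lies in $\{|w|<\rho\}$. Let $K\subset\R^{2N}$ be the closed ball of radius $R_0+2\rho$. Let $F$ be the time $t$ map of $X$, with $t$ so large that $F(w)$ lies in that sublevel set for all $(v,w)\in K$. Put $P_*(v,w)=(0,F(w))$.

By Theorem \ref{thm:univ} we can take a period map $P$ as close to $P_*$ in $C^1(K)$ as we wish. We impose finitely many closeness conditions. The first is that $P$ maps $K$ into the ball of radius $2\rho$. The orbit of $0$ then stays in that ball, and by Lemma \ref{lem:diss} every orbit enters $K$.

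\emph{Near the sinks.} Let $z\in Z_0$. Choose a closed ball $B_z$ centered at $(0,z)$ that $P_*$ contracts into its interior, and on which distinct entries of $z$ remain distinct. Then $P$ contracts $B_z$ too. Its fixed point lies in the invariant subspace given by the pattern of $z$. It yields a stable $T$-periodic solution with exactly that pattern.

\emph{Near the other zeros.} We use the usual argument for saddles, as in \cite{LSJR}. Let $z\in\mathcal C\setminus Z_0$. The matrix $DP_*(0,z)$ is symmetric. It splits $\R^{2N}$ into a nonzero subspace $E^+$, with eigenvalues at least $1+3\eps$ for some $\eps>0$, and a subspace $E^-$, with eigenvalues in $[0,1]$. Choose a ball $B_z$ centered at $(0,z)$ on which $\|DP-DP_*(0,z)\|\le\eps/2$ for all $P$ close to $P_*$. Suppose the difference $\Delta$ of two points of $B_z$ satisfies $|\Delta^+|\ge|\Delta^-|$. The difference $\Delta'$ of their images then satisfies
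\[
|\Delta'^+|\ge(1+2\eps)|\Delta^+|,\qquad |\Delta'^-|\le(1+\eps)|\Delta^+|.
\]
Hence the points whose forward orbits stay in $B_z$ lie on a Lipschitz graph over a subset of $E^-$. This set has measure zero, and so have its preimages under the powers of $P$.

\emph{Elsewhere.} The compact set $\{0\}\times\mathcal C$ is totally disconnected and fixed by $P_*$. We can cover it by finitely many open sets $O_j$, each inside one ball $B_z$, with $P_*(\overline{O_i})\cap\overline{O_j}=\emptyset$ for $i\ne j$. The same then holds for $P$.

Let $(v,w)\in K\setminus\bigcup O_j$. If $v\neq0$, this point has a neighborhood missed by $P(K)$. If $v=0$, choose a regular value $\ell$ of $U$ between $U(F(w))$ and $U(w)$. The set $\{(v',w')\in K:U(w')\le\ell\}$ is forward invariant under $P$. A neighborhood of $(0,w)$ is disjoint from this set and is mapped into it. In both cases an orbit in $K$ visits the neighborhood at most once. Finitely many such neighborhoods cover $K\setminus\bigcup O_j$.

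Every orbit therefore ends up in a single $O_j$, and so in a single $B_z$. For almost every orbit, $z\in Z_0$.
\end{proof}

\subsection{Selection of spatio-temporal symmetries}

As in \cite{GS}, a solution $x=(v,w)$ has the symmetry $h=(\gamma,T)$ if $x(t)=\gamma x(t+T)$. The next result prescribes such a symmetry. It also shows that the basins of unwanted echoes, although never null, can be made small.

\begin{thm}\label{thm:wave}
Assume (H). Let $\pi$ be a balanced pattern and let $\gamma\in\Gamma$ permute its classes. Let $\nu$ be an absolutely continuous probability on $\R^{2N}$, and let $\delta>0$. There is an input, of some period $T$, giving a stable periodic solution with pattern $\pi$ and symmetry $(\gamma,T)$, whose images under $\Gamma$ attract a set of $\nu$-measure greater than $1-\delta$.
\end{thm}
\begin{proof}
Choose $z$ with pattern $\pi$ and $\sqrt N\max|z_i|<\rho$. The vector $\gamma^{-1}z$ has the same pattern. So there is a smooth function $q:\R\to\R$, constant near each $z_i$ and bounded by $\max|z_i|$, with $q(z)=\gamma^{-1}z$.

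Let $\Omega_0$ be the set of vectors with distinct entries. Since $\Gamma$ acts freely on its $N!$ components, there is a locally constant equivariant map $\zeta:\Omega_0\to\Gamma z$. Choose a compact set $K$ with $\nu(K)>1-\delta$ whose $w$-projection lies in $\Omega_0\setminus\Gamma z$. Choose a $\Gamma$-invariant cutoff $\chi$, with compact support in $\Omega_0\setminus\Gamma z$, equal to $1$ on that projection. By Lemma \ref{lem:free},
\[
F(w)=q\big(w+\chi(w)(\zeta(w)-w)\big)
\]
belongs to $\Tb$. It equals $\gamma^{-1}z$ near $z$, and $F(w)\in\Gamma z$ on $K$.

Let $B$ be a small closed ball centered at $(0,z)$, and apply Theorem \ref{thm:univ} on $K\cup B$. We obtain $P$ such that $\gamma P$ contracts $B$ into itself and $P(K)\subset\Gamma B$. As before, the fixed point of $\gamma P$ has pattern $\pi$. The solution through it satisfies $x(t)=\gamma x(t+T)$. Since $P^n=\gamma^{-n}(\gamma P)^n$, this solution is periodic and stable, and it attracts $B$.
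\end{proof}

\subsection{Examples}

\subsubsection{All-to-all coupling: a nearly sharp threshold}

Let $L=k(NI-\one\one^T)$, so that $\lambda_2=\lambda_N=kN$. Every pattern is balanced, and by Lemma \ref{lem:quot} its echoes are its images under permutations. If $kN<a-\mu$, any prescribed list of group sizes can be imposed on almost every solution. For instance, one common current can make exactly one neuron differ from all the others. If $kN>a$, only full synchrony is possible, by Lemma \ref{lem:sync}. The parameters of \cite{GS} are $a=31/3$ and $\mu=0.09$, so the two thresholds differ by less than one percent.

\subsubsection{Toric grid}

Take the $5\times5$ toric grid with weight $k$ on each edge, and the same parameters. Then $\lambda_N=(5+\sqrt5)k$, and (H) holds for $k\le1.41$. This includes the values $0.3$ and $0.7$ simulated in \cite{GS}.

Color the neuron $(i,j)$ black if $j=2i$ modulo $5$, and white otherwise. Each white neuron has one black neighbor, and black neurons have none. By Lemma \ref{lem:quot} the same holds in an echo, so its five black neurons are at mutual distances at least $3$. There is then one in each row and each column, at positions $(i,\varphi(i))$, and $\varphi(i+1)-\varphi(i)=\pm2$. The sign is constant because $\varphi$ is injective. The echoes are thus the ten images of the pattern under $\Gamma$. A spatially uniform current can therefore bring almost every solution to this pattern, up to a symmetry of the grid.

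\subsubsection{A pattern that cannot be selected alone}\label{ex:seven}

Take the complete graph on seven vertices, with weight $k$ small enough for (H), and remove the edges $12$ and $34$. Consider the balanced colorings
\[
\kappa=\{1,2,5,6\},\{3,4,7\},\qquad \kappa'=\{1,2,3,4\},\{5,6,7\}.
\]
They are not related by $\Gamma$, which preserves $\{1,2,3,4\}$. The matrices $L,E_1,E_2$ act in the same way on $\M_\kappa$ and on $\M_{\kappa'}$. The orthogonal complements of these spaces split into common eigenlines, each supported on one color. The pairs (color, eigenvalue of $L/k$) that occur are
\[
\kappa:\ (1,5),(1,7),(2,5),(2,7),\qquad\qquad \kappa':\ (1,5),(1,7),(2,7).
\]
So $\kappa'$ is an echo of $\kappa$, and no common input stabilizes $\kappa$ without stabilizing $\kappa'$.

Conversely, an echo of $\kappa'$ has the same quotient matrix, whose nonzero eigenvalue is $7k$. Its balanced subspace is then orthogonal to $e_1-e_2$ and $e_3-e_4$, so each removed edge has a single color. The pair $(2,5)$ cannot occur, so both edges have color $1$. Thus $\kappa'$ is its own only echo, and it can be selected alone.

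\section{Discussion}

The method of \cite{GS} ensures that chosen neurons synchronize, but its authors point out that it does not keep different groups apart. The patterns obtained here are exact: neurons in one group converge to the same trajectory, and different groups to different ones. The conclusions also survive small changes of the common input, since the proofs only use $C^1$-open conditions on the period map. Contraction still plays a part. A large common current makes the potentials contract for a short time, and so realizes the switchable contracting input proposed in \cite{GS}.

The results have two limitations. First, they say what is possible without saying what it costs. The inputs come from nested limits, and we have no useful bound on their amplitude, period or precision. We do not claim that they are biologically plausible.

Second, we do not treat networks that satisfy neither (H) nor $\lambda_2>a$. Theorem \ref{thm:echo} still holds for them. We expect the modes that can no longer be excited to impose further restrictions, and we leave their description open.

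\section{Appendix}

\subsection{A moving frame}\label{app:frame}

For scalar controls $c,e$, consider
\begin{equation}\label{eq:frame}
\dot v=(a-3c^2)v-3cv^2-v^3-w-Lv+e\one,\qquad\dot w=\beta v-\mu w.
\end{equation}
Suppose $c$ is smooth, and define $d$ by $\dot d=\beta c-\mu d$ and $d(0)=0$. Then $(v+c\one,w+d\one)$ solves \eqref{eq:net} with $u=\dot c-ac+c^3+d+e$. Let $\Sc$ be the closure of the semigroup generated by the forward flows of \eqref{eq:frame} with constant $c,e$.

\begin{lem}\label{lem:back}
A member of $\Sc$ whose $v$-component is zero is, on every compact set, a $C^1$-limit of period maps.
\end{lem}
\begin{proof}
Approximate it using piecewise constant controls, and let $d_0$ be the final value of $d$. If $d_0\ne0$, append a piece of duration $\tau$ with $e=0$ and with the constant $c\sim-d_0/(\beta\tau)$ that brings $d$ back to $0$. On this piece the states stay bounded uniformly in $c$, by the inequality of Lemma \ref{lem:diss}. For small $\tau$, both $v$ and its variation are damped at rate at least $c^2$, with bounded forcing. Meanwhile $w$ and its variation change by $O(\tau)$. Since $c^2\tau\to\infty$, the map of this piece tends in $C^1$ to $(v,w)\mapsto(0,w)$, which fixes the image of the given map.

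Now approximate $c$ and $e$, boundedly and in $L^1$, by smooth functions vanishing near both ends. The frame starts at $0$ and ends arbitrarily close to $0$. A last change of $u$, small in $L^1$, makes its periodic extension smooth.
\end{proof}

The semigroup $\Sc$ contains the following maps.
\begin{itemize}
\item The forward flows, for $b\ge c^2$, of
\begin{equation}\label{eq:relax}
\dot v=(a-3b)v-3cv^2-v^3-w-Lv,\qquad\dot w=\beta v-\mu w.
\end{equation}
Alternate rapidly between the controls $c\pm\sqrt{b-c^2}$.
\item The translations $(v+s\one,w)$. Take $e=s/t$ for a time $t\to0$.
\item The \emph{clamps} $C_\theta(v,w)=(\theta v,w)$, for $0\le\theta\le1$. For $\theta>0$ take $c=0$ for the time $\log(1/\theta)/(3b)$, and let $b\to\infty$. Then let $\theta\to0$.
\item The maps $(0,\theta w)$, for $0<\theta\le1$. Alternate rapidly between $C_0$ and any flow \eqref{eq:relax}, so that $\dot w=-\mu w$ in the limit.
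\end{itemize}

\subsection{Linear parts}

A \emph{filter} is a matrix $f(L)$, written simply $f$. It is \emph{positive} if $f>0$ on the set $\Lambda$ of eigenvalues of $L$. It acts on $(v,w)$ by acting on both components. The group $\GG=\prod_{\lambda\in\Lambda}SL_2(\R)$ acts on $(v,w)$ by $2\times2$ matrices of filters.

A \emph{word} is a finite composition of flows \eqref{eq:relax} with $c=0$ and $b>0$. It is odd and analytic, so it has the form $Mz+O(|z|^3)$. In the mode $\lambda$, its linear part $M$ is a product of exponentials of
\[
A_\lambda(b)=\begin{pmatrix}a-3b-\lambda&-1\\ \beta&-\mu\end{pmatrix}.
\]
We write $M=f\hat M$, where $f$ is a positive filter and $\hat M\in\GG$.

\begin{lem}\label{lem:lin}
Assume (H).
\begin{enumerate}
\item[(i)] Every $\hat M\in\GG$ comes from a word.
\item[(ii)] For every filter $m$, $\Sc$ contains a map $(v,w)\mapsto(0,G_m(w))$, where $G_m\in\Tb$ is analytic, $G_m(0)=0$ and $DG_m(0)=m$.
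\end{enumerate}
\end{lem}
\begin{proof}
(i) The traceless part of $A_\lambda(b)$ is $s\mathsf h+\mathsf j$, where
\[
s=\frac{a-3b-\lambda+\mu}2,\qquad \mathsf h=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\mathsf j=\begin{pmatrix}0&-1\\ \beta&0\end{pmatrix}.
\]
Consider the Lie algebra generated by these families, indexed by $\lambda$. Varying $b$ gives the constant family $\mathsf h$. Bracketing twice with it gives $\mathsf j$, and subtracting gives $\lambda\mathsf h$. These generate the whole Lie algebra of $\GG$. Krener's theorem \cite[Chapter 3]{Jur} says that under this rank condition some composition of the flows, as a function of its positive durations, is a submersion at some point. So the semigroup $S$ of all $\hat M$ has interior points.

For fixed $\lambda$, (H) shows that $s$ takes all values near $0$. When $s^2<\beta$, the group $\exp t(s\mathsf h+\mathsf j)$ is periodic, so positive times give all of it. Two such groups generate $SL_2(\R)$. Thus $S$ projects onto each factor.

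We conclude by induction on the number of factors, using the following claim, which is in the spirit of \cite{ST}. \emph{Let $G_1$ be a connected Lie group. A subsemigroup of $G_1\times SL_2(\R)$ with interior points that projects onto both factors is the whole group.}

Its interior $S^\circ$ is an ideal, so it also projects onto both factors. It suffices to find an element of finite order in $S^\circ$, for then $S^\circ$ contains the identity. Take $(1,y)\in S^\circ$. After a perturbation, $y$ has finite order or is hyperbolic. In the second case $y^n/\nu^n\to\xi\ell^T$, where $\nu$ is the leading eigenvalue and $\xi,\ell$ are right and left eigenvectors. Choose $(g,y_0)\in S^\circ$ with $\ell^Ty_0\xi=0$, and $(g^{-1},y')\in S^\circ$ with $\ell^Ty'\xi\ne0$. Compose $y_0$ with small rotations to get a path $(g,y_t)$ in $S^\circ$ along which $\ell^Ty_t\xi$ changes sign. Now
\[
\nu^{-2n}\operatorname{tr}(y^ny_ty^ny')\to(\ell^Ty_t\xi)(\ell^Ty'\xi).
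\]
For large $n$ the trace therefore vanishes at some $t$. The element $(1,y^ny_ty^ny')\in S^\circ$ then has order four.

(ii) For a word $O$, the map $C_0\circ O\circ C_0$ has the required form, with $m=f\hat M_{22}$. Under composition of such maps the filters multiply.

By (i), we can append a fixed word to the submersive family above so that all entries $(\hat M_\lambda)_{22}$ vanish at the point of submersion. The map from durations to $m\in\R^\Lambda$ is then a submersion there, with value $0$. So all small $m$ occur. It remains to find one $m$ with $|m(\lambda)|>1$ for every $\lambda$.

By (H), we can fix $b>0$ such that every $A_\lambda(b)$ has positive trace. Put $m_\lambda(t)=(e^{tA_\lambda(b)})_{22}$, so that $m_\lambda(0)=1$ and $m_\lambda'(0)=-\mu$. Since $-\mu$ is not an eigenvalue of $A_\lambda(b)$, the function $m_\lambda$ is not a single exponential. If the eigenvalues are real, it follows that $|m_\lambda(t)|\to\infty$. Otherwise $m_\lambda$ is a growing exponential times a sinusoid. The product of these sinusoids is a nonzero almost periodic function, so it does not tend to $0$. Hence all $|m_\lambda(t)|$ exceed $1$ at some large $t$.
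\end{proof}

\subsection{Two registers}

We use $v$ and $w$ as registers holding very small numbers. Call a smooth map $F:\R^{2N}\to\R^{2N}$ \emph{stored} if there are a positive filter $f$, positive numbers $\eps_n\to0$ and maps $G_n\in\Sc$ such that $G_n/\eps_n\to fF$. The map $(0,w)$ is stored.

Let $\Hc$ be the set of smooth maps $H$ such that $H\circ F$ is a limit of stored maps whenever $F$ is. It is a closed semigroup. To prove $H\in\Hc$ it is enough to consider stored $F$. Positive filters belong to $\Hc$, by changing $f$. So do $C_0$ and the translations $(v+s\one,w)$. Lemma \ref{lem:lin}(i) gives $\GG\subset\Hc$.

\begin{lem}\label{lem:shear}
Under (H), the shear $(v,w)\mapsto(v+w^2,w)$ belongs to $\Hc$.
\end{lem}
\begin{proof}
For an invertible $2\times2$ matrix $M$ of filters, put $Q_M(q)=(M^{-1})_{11}(M_{12}q)^2$. For a word, let $M(t)$ be the linear part of its portion up to time $t$. Choose a word for which the span $\mathcal Q$ of the quadratic maps $Q_{M(t)}$ has maximal dimension, and let $M$ be its final linear part.

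By maximality, $Q_{M'M}\in\mathcal Q$ for the linear part $M'$ of every word. By analytic continuation in the durations, this holds for all $M'$ in the group generated by these linear parts. That group contains $M$. It also contains $\GG$, by Lemma \ref{lem:lin}(i) and because $\GG$ is generated by its commutators. So $Q_{M'}\in\mathcal Q$ for all $M'\in\GG$. Taking $M'=\begin{pmatrix}f^{-1}&f^{-1}\\0&f\end{pmatrix}$ shows that $q\mapsto f(f^{-1}q)^2$ belongs to $\mathcal Q$ for every positive filter $f$.

Prolong the word so that its linear part is a positive filter $g$. Keeping its values of $b$, turn on a small piecewise constant $c(t)$ in \eqref{eq:relax}. This does not change the linear part. By variation of constants, the resulting map $Y\in\Sc$ has the form $Y(z)=g(z+Q(z))+O(|z|^3)$. Here $Q$ is quadratic, and the $v$-component of $Q(0,q)$ is
\[
-3\int c(t)\,Q_{M(t)}(q)\,dt .
\]
Given $f$, we can choose $c$ so that this equals $\tau f(f^{-1}q)^2$, for some small $\tau>0$.

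Now suppose $G_n=\eps(f(F_1,F_2)+o(1))$, with $\eps=\eps_n$. Applying $C_{\tau\eps}$ and then $Y$ gives
\[
gf\Big(\tau\eps^2\big(F_1+F_2^2+o(1)\big),\ \eps\big(F_2+o(1)\big)\Big).
\]
Apply a word whose linear part is a positive filter $g'$ times $(v,w)\mapsto(-w,v)$. Its nonlinear part contributes $O(\eps^3)$. Applying $C_{\tau\eps}$ again gives
\[
\tau\eps^2\,g'gf\big((-F_2,\ F_1+F_2^2)+o(1)\big).
\]
Thus $(-F_2,F_1+F_2^2)$ is stored, and an element of $\GG$ turns it into $(F_1+F_2^2,F_2)$.
\end{proof}

We next use a standard consequence of the product and commutator formulas for flows, familiar from Andersén--Lempert theory \cite[Chapter 4]{For}.

\begin{quote}
(L) Suppose a closed semigroup of smooth maps contains the flows, for all real times, of some complete vector fields. Then it contains the flow of every complete field in the closure of the Lie algebra they generate.
\end{quote}

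\begin{lem}\label{lem:store}
Under (H), for every $F\in\Tb$ the map $(v,w)\mapsto(0,F(w))$ is a limit of stored maps.
\end{lem}
\begin{proof}
Consider Hamiltonian fields of the plane, acting on each pair $(v_i,w_i)$. Conjugating translations and the shear by $SL_2(\R)$, we see that $\Hc$ contains the flows of all Hamiltonians of degree at most two, and that of $w^3$. These generate all polynomial Hamiltonians. Indeed, the homogeneous polynomials of a given degree are irreducible under the quadratic ones, and $\{w^3,v^d\}$ is nonzero of degree $d+1$. By (L), $\Hc$ contains the maps
\[
(v+q(w),w),\qquad(v,w+q(v)),\qquad\big(v/\psi'(w),\psi(w)\big).
\]
Here $q$ is any smooth function, and $\psi$ is a flow map of any compactly supported field on $\R$.

The third map changes $w$ nonlinearly, but it disturbs $v$. An exponential code makes the disturbance negligible. Put $\Xi_n(x,w)=(e^{nx},w)$. Let $\Hc'$ be the set of limits as $n\to\infty$ of $\Xi_n^{-1}H_n\Xi_n$, where $H_n\in\Hc$ preserves $\{v_i>0\text{ for all }i\}$. It is a closed semigroup, by a diagonal argument. It contains the following maps:
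\begin{itemize}
\item $(x,w+t\one)$;
\item $(x,w+tx)$, from a shear with $q(v)=(t/n)\log v$ for $v\ge e^{-n^2}$;
\item $(x,e^{tL}w)$, since $(v,e^{tL}w)$ is a positive filter times an element of $\GG$;
\item $(x,\psi(w))$, which is the limit of $(x-n^{-1}\log\psi'(w),\psi(w))$.
\end{itemize}
The closed Lie algebra generated by the corresponding fields contains $\one\partial_w$, $x\partial_w$, $(Lw)\partial_w$ and $w^2\partial_w$. For maps $X,Y$ depending only on $x$,
\[
[X\partial_w,(Lw)\partial_w]=(LX)\partial_w,\qquad[X\partial_w,[Y\partial_w,w^2\partial_w]]=2XY\partial_w .
\]
So it contains $X(x)\partial_w$ for every $X\in\Tb$. By (L), the map $(x,w+F(x)-x)$ belongs to $\Hc'$. Let $H_n$ be a sequence realizing it.

Start from the stored map $(v,w)\mapsto(0,w)$. A shear turns it into $(e^{nw},w)=\Xi_n(w,w)$. Apply $H_n$ and then $C_0$. The result tends to $(0,F(w))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}\label{app:univ}

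It remains to amplify the registers. Let $G_2$ be given by Lemma \ref{lem:lin}(ii), with linear part $2I$. Poincaré's theorem \cite{Arn} linearizes an analytic map near an expanding nonresonant fixed point. It gives an analytic germ $\Sigma$, tangent to the identity, with $\Sigma\circ G_2=2\Sigma$. Its homogeneous terms $\Sigma_d$ lie in $\T$, by induction: $(2-2^d)\Sigma_d$ is the term of degree $d$ in $\sum_{j<d}\Sigma_j\circ G_2$. On a small open ball $B$ centered at $0$,
\[
G_2^j(2^{-j}y)=\Sigma^{-1}\big(2^j\Sigma(2^{-j}y)\big)\longrightarrow\Sigma^{-1}(y).
\]
Choose $\rho$ so small that the series of $\Sigma$ converges on a complex neighborhood of $\{|w|\le\rho\}$ and maps this ball into $B$.

Given $F$ and $K$, the map $\Sigma\circ F$ is a $C^1(K)$-limit of members of $\Tb$. By Lemma \ref{lem:store}, there is a stored map whose second component $y$ is as close to $\Sigma(F(w))$ in $C^1(K)$ as we wish. Let $f,\eps_n,G_n$ be its data. After $G_n$, apply the map of Lemma \ref{lem:lin}(ii) with $m=f^{-1}$. This gives $(0,\eps_n(y+o(1)))$. Then apply $(0,\theta w)$, with $\theta\in(1/2,1]$ chosen so that $\theta\eps_n=2^{-j}$ for an integer $j$. Finally apply $(0,G_2(w))$ a total of $j$ times.

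These members of $\Sc$ converge in $C^1(K)$ to $(0,\Sigma^{-1}\circ y)$, which is arbitrarily close to $(0,F(w))$. Lemma \ref{lem:back} completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:free}}\label{app:free}

For $z\in\R^N$, the set $\{X(z):X\in\T\}$ is an $L$-invariant unital subalgebra of $\R^N$. It is therefore a balanced subspace, and it contains $z$. If $z\in\Omega$ it is all of $\R^N$, so some $X(z)$ has distinct entries. By equivariance, $z$ then has a trivial stabilizer.

If a hyperplane $x_i=x_j$ is balanced, the symmetric matrix $L$ commutes with the reflection in it. That reflection then belongs to $\Gamma$. The other proper balanced subspaces have codimension at least two. So the components of $\Omega$ correspond to the chambers cut out by these hyperplanes. Adjacent chambers are exchanged by a reflection in $\Gamma$, and $\Omega/\Gamma$ is connected.

Fix $z\in\Omega$ and $X$ as above. When $X(x)$ is close to a permutation of $X(z)$, let $\sigma_x$ be the corresponding permutation matrix. Let $q_j$ be a bump function equal to $1$ near the $j$-th entry of $X(z)$ and to $0$ near the others. For such $x$, the map $Y_j=q_j(X)\in\Tb$ satisfies
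\[
Y_j(x)=\sigma_xe_j,\qquad\langle Y_j,x\rangle=(\sigma_x^{-1}x)_j,\qquad\langle Y_j,LY_l\rangle=(\sigma_x^{-1}L\sigma_x)_{jl}.
\]
The last numbers take finitely many values, and they determine whether $\sigma_x\in\Gamma$. Combining a function of them with a symmetric cutoff in $X(x)$ gives $\chi\in\Rc$ with two properties. It vanishes unless $\sigma_x$ is defined and belongs to $\Gamma$, and it equals $1$ near $\Gamma z$. For a smooth map $\Phi$ supported close enough to $z$,
\[
\sum_{\sigma\in\Gamma}\sigma\Phi(\sigma^{-1}x)=\chi(x)\sum_j\Phi_j\big(\langle Y_1,x\rangle,\dots,\langle Y_N,x\rangle\big)Y_j(x),
\]
and the right side belongs to $\Tb$. By a partition of unity, every equivariant map with compact support in $\Omega$ is a finite sum of such maps.\qed

\subsection{Proof of Lemma \ref{lem:pot}}\label{app:pot}

Call a critical point a \emph{weak minimum} if its Hessian is positive semidefinite. We construct a function whose only weak minima are the points of $Z_0$.

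\emph{Step 1: wells at the echoes.} For each $\pi\in\F$ choose a vector $z_\pi$ with pattern $\pi$, using disjoint sets of values for different $\pi$. Let $Z$ be the set of all permutations of these vectors. Regard each $z\in Z$ as a coloring by its values. Let $Z_0$ consist of the echoes of the $z_\pi$, which lie in $Z$ by Lemma \ref{lem:quot}. The set $Z_0$ is $\Gamma$-invariant, and its patterns are exactly those in $\F$.

For each permutation $z\notin Z_0$ of $z_\pi$, choose a noncommutative polynomial $p_z$ that vanishes for $z_\pi$ but not for $z$. Put $p_\pi=C\sum_zp_z^*p_z$, where $*$ reverses products. Evaluating $p_\pi$ for a permutation $z$ of $z_\pi$ gives a positive semidefinite matrix $S_z$, which is zero exactly when $z\in Z_0$. Take $C$ so large that all nonzero eigenvalues of these matrices exceed $1$.

For $x$ near $z\in Z$, the vector $\xi=x-z$ and the indicator vectors of the colors of $z$ are given by smooth entrywise functions of $x$ that do not depend on $z$. Using symmetric cutoffs, we obtain $V_1\in\Rc$ and $r>0$ such that
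\[
V_1(z+\xi)=\langle\xi,(I-S_z)\xi\rangle\qquad(z\in Z,\ |\xi|\le3r),
\]
and $V_1=|x|^2$ for large $x$. These quadratic forms are nondegenerate. They are positive definite exactly for $z\in Z_0$.

\emph{Step 2: no other weak minimum has two equal entries.} Let $\chi$ be a symmetric cutoff, equal to $0$ within distance $r$ of $Z$ and to $1$ beyond distance $2r$. Put
\[
V_2=V_1-\delta\chi\sum_{i<j}\sqrt{(x_i-x_j)^2+\eta^2}\ \in\Rc,\qquad 0<\eta\le1.
\]
The gradient of the added term is $O(\delta)$, uniformly in $x$ and $\eta$. Fix $\delta$ so small that the only critical points within $2r$ of $Z$ are the points of $Z$. All critical points lie in a bounded set independent of $\eta$.

Each square root is convex. So at a point of that set beyond distance $2r$ from $Z$ with $x_i=x_j$, the second derivative of $V_2$ along $e_i-e_j$ is at most $C'-4\delta/\eta$, with $C'$ independent of $\eta$. For small $\eta$, every weak minimum outside $Z_0$ therefore has distinct entries.

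\emph{Step 3: countably many critical points.} Let $\chi_1$ be a symmetric cutoff with compact support disjoint from $Z$, equal to $1$ near all the critical points outside $Z$. Put
\[
V=V_2+\chi_1\sum_{j=1}^Nt_j\sum_ix_i^j\ \in\Rc .
\]
For small $t$ the conclusion of Step 2 persists, and the critical points outside $Z$ lie in the interior of $\{\chi_1=1\}$. The vectors with a given pattern form a manifold. On it the differentials of the power sums span the cotangent space, by the Vandermonde determinant. By Sard's theorem, for almost every $t$ the restriction of $V$ to each of these manifolds has only nondegenerate critical points in that interior.

The critical set of $V$ is then countable. The set $\mathcal E$ of weak minima outside $Z_0$ is compact and consists of nondegenerate critical points. It is thus a finite subset of $\Omega\setminus Z$.

\emph{Step 4: deepening the wells.} Near $Z_0$ we have $V=|\xi|^2$. Replace it there by $\vartheta(|\xi|^2)$, where $\vartheta'>0$, $\vartheta(s)=s$ for $s\ge r^2/2$, and $\vartheta(0)$ is below all values of $V$ on $\mathcal E$. The new function $U_0$ is $\Gamma$-invariant and has the same weak minima as $V$. Moreover $\nabla U_0=\omega\nabla V$, with $\omega$ smooth, positive and $\Gamma$-invariant. If $\mathcal E$ is empty, take $U=U_0$ and go to Step 6.

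\emph{Step 5: removing $\mathcal E$.} We work in $(\Omega\setminus Z)/\Gamma$, a connected manifold of dimension $N\ge2$ by Lemma \ref{lem:free}. It contains a point $y$, close to $Z_0$, with $U_0(y)<\min_{\mathcal E}U_0$. Diffeomorphisms of such a manifold can move any finite set to any other of the same size. So there is a closed coordinate ball $\mathbb B$ with $y$ on its boundary and $\mathcal E$ in its interior.

Take a steep affine function on $\mathbb B$ whose minimum is attained at $y$ and is slightly above $U_0(y)$. It exceeds $U_0$ on $\partial\mathbb B$, and it is below $\min_{\mathcal E}U_0$ near $y$. As in the construction of Carleman weights \cite{FI}, compose it with a diffeomorphism of $\mathbb B$ that fixes the boundary and carries $\mathcal E$ close to $y$. We obtain a function $W$ with
\[
dW\ne0\text{ on }\mathbb B,\qquad W>U_0\text{ on }\partial\mathbb B,\qquad W<U_0\text{ on }\mathcal E .
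\]

Let $\phi$ be smooth, with $\phi(s)=\min(s,0)$ for $|s|\ge1$ and $\phi''<0$ on $(-1,1)$. On $\mathbb B$, put $U_\eps=U_0+\eps\phi(s)$ with $s=(W-U_0)/\eps$. For small $\eps$ it equals $U_0$ near $\partial\mathbb B$, and we extend it by $U_0$. With $\theta=\phi'(s)\in[0,1]$, we have in coordinates
\begin{align*}
dU_\eps&=(1-\theta)\,dU_0+\theta\,dW,\\
U_\eps''&=(1-\theta)U_0''+\theta W''+\eps^{-1}\phi''(s)\,(dW-dU_0)^{\otimes2}.
\end{align*}
Suppose $U_\eps$ has a weak minimum in $\mathbb B$ along a sequence $\eps\to0$. Pass to a subsequence along which these points tend to $x$ and $\theta$ tends to $\theta_*$. Each of the three cases is impossible.
\begin{itemize}
\item If $\theta_*=1$, then $dW(x)=0$.
\item If $0<\theta_*<1$, then $dW(x)\ne dU_0(x)$, since otherwise $dW(x)=0$. Also $\phi''(s)$ stays away from $0$. The last term of the Hessian then forces a negative eigenvalue.
\item If $\theta_*=0$, then $x$ is a weak minimum of $U_0$, because the last term is negative semidefinite. So $x\in\mathcal E$ and $W(x)<U_0(x)$. This gives $\theta=1$ for small $\eps$.
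\end{itemize}
Fix $\eps$ so that $U_\eps$ has no weak minimum in $\mathbb B$. Add $\zeta\cdot(t_0+\sum t_jx_j)$, where $x_j$ are the coordinates of $\mathbb B$, and $\zeta$ is smooth, positive inside $\mathbb B$ and zero elsewhere. For almost every small $t$, the critical points inside $\mathbb B$ are nondegenerate, and there is still no weak minimum in $\mathbb B$. Let $U$ be the resulting $\Gamma$-invariant function on $\R^N$.

\emph{Step 6: the field.} The function $U$ tends to $+\infty$ at infinity. Its critical set is compact and countable, and its only weak minima are the points of $Z_0$. Put
\[
X=-\omega^{-1}\nabla U=-\nabla V-\omega^{-1}\nabla(U-U_0).
\]
The first term belongs to $\Tb$ because $V\in\Rc$. The second does by Lemma \ref{lem:free}. At a zero of $X$ we have $DX=-\omega^{-1}U''$. This equals $-2I$ on $Z_0$, and has a positive eigenvalue at every other zero.\qed

\end{document}
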